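# On the optimal convergence factor of methods with a fixed matrix and modified right-hand side vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study iterations for a nonlinear equation $F(x)=0$ in which every linear system has the same matrix $A=F'(x_0)$. We assume that $F'$ is invertible and satisfies an affine contravariant Lipschitz condition with constant $\omega$ on a convex domain containing the Newton path from $x_0$. The bound $h\ge\omega\|F(x_0)\|$ may be arbitrarily large. By modifying the right-hand side with differences of values of $F$, we obtain R-linear convergence with any prescribed factor per solve larger than $\tanh h$ in Hilbert spaces, and larger than $\tanh 5h$ in Banach spaces. In infinite-dimensional Hilbert spaces, no method that builds its right-hand sides from values and directional derivatives of $F$ has a worst-case factor below $\tanh h$. The proof rests on a sharp addition law for the convergence factors of a chain of nonsymmetric preconditioners.

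**Keywords:** Damped Secant method, fixed matrix, Banach space, local/semilocal convergence, optimal convergence factor

**AMS 2020:** 65J15, 65H10, 65H20, 65F10

## 1 Introduction

Let $\mathbb X$ and $\mathbb Y$ be real Banach spaces, let $D\subseteq\mathbb X$ be open and convex, and let $F:D\to\mathbb Y$ be Fréchet-differentiable. We want to approximate a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

while inverting only one operator $A\in\mathcal L(\mathbb X,\mathbb Y)$. For a system of equations this means one factorization, followed by back substitutions, which we call *solves*.

The oldest method of this kind is the modified Newton method

$$x_{n+1}=x_n-A^{-1}F(x_n),\qquad A=F'(x_0). \tag{1.2}$$

If the Kantorovich number $h_0$ is less than $1/2$, it converges with factor $1-\sqrt{1-2h_0}$ [10]. Krejić and Lužanin [11] improved (1.2) by keeping the matrix and correcting the right-hand side. Argyros, Cordero, Magreñán and Torregrosa [1] gave a local and semilocal analysis of the derivative-free version, the Damped Secant method

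$$x_{n+1}=x_n-A^{-1}\big(I-\alpha_n([x_{n-1},x_n;F]-A)\big)F(x_n). \tag{1.3}$$

Here $[x,y;F]$ is a divided difference, and the real numbers $\alpha_n$ are meant to force convergence. The theorems of [1, 11] need $A$ to be close to $F'(x^*)$, or $\|F(x_0)\|$ to be small. Two questions remain. Can a modification of the right-hand side force convergence when nothing is small? If so, what is the best possible speed?

Several earlier results bear on these questions. For a linear equation $Jx=b$, the best asymptotic factor of a semi-iterative method is determined by the spectrum of $A^{-1}J$ [15, 16]. If that spectrum surrounds the origin, no factor below one can be guaranteed. In finite dimension, methods without access to the transpose may need a number of products comparable to the dimension, even for orthogonal matrices [4, 12]. For contractions, simple iteration is worst-case optimal [9, 13].

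On the positive side, the method of continuity [8] can be turned into nested iterations, with one level for each continuation step. Gaponenko [7] did this for monotone equations. Recursive preconditioning of symmetric positive definite systems has a similar structure [2, 5], and power series continuation reuses one factorization within each step [3]. To our knowledge, the best factor attainable with a single matrix has not been determined for general equations outside the range of contraction arguments.

We determine it using the iteration

$$Ad_n=-F(x_n)-Aw_{0,n}-\sum_{k=1}^{m-1}\big(F(u_k+w_{k,n})-F(u_k)\big),\qquad x_n=x_0+w_{m,n}. \tag{1.4}$$

The vectors $w_{k,n}$ are explicit linear combinations of $d_0,\dots,d_{n-1}$, given in (2.2). The points $u_1,\dots,u_{m-1}$ are fixed, and the derivatives at these points lead from $A$ to $F'(x^*)$. Each term of the sum is a divided difference applied to a vector, as in (1.3). The new feature is that the differences are taken at points left behind on the way to $x^*$.

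Suppose that $F'$ is invertible and satisfies an affine contravariant Lipschitz condition with constant $\omega$, that the Newton path from $x_0$ exists, and that $\omega\|F(x_0)\|\le h$. These are the (C) conditions of Section 3. With $A=F'(x_0)$ we prove the following.

- If $\mathbb Y$ is a Hilbert space, every factor $\rho\in(\tanh h,1)$ per solve is attained, for every $h>0$. In Banach spaces every $\rho\in(\tanh 5h,1)$ is attained (Theorem 4.2).
- In an infinite-dimensional Hilbert space, no factor below $\tanh h$ can be guaranteed. This holds however many values and directional derivatives of $F$ are used for each solve (Theorem 5.1).

Thus, for large $h$, about $\frac12e^{2h}\ln(1/\varepsilon)$ solves are necessary and sufficient for accuracy $\varepsilon\to0$ in the Hilbert case.

Behind these statements is a result on linear equations in Hilbert spaces. Let $J_0=A$ and $\|J_kJ_{k-1}^{-1}-I\|\le q_k<1$ for $k=1,\dots,m$. Then the optimal worst-case factor for solving $J_mx=b$, using products with the $J_k$ and solves with $A$, is

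$$\tanh\big(\operatorname{artanh}q_1+\dots+\operatorname{artanh}q_m\big). \tag{1.5}$$

For two links this is $(q_1+q_2)/(1+q_1q_2)$. No symmetry or commutativity is assumed.

Our measure of cost is the number of solves. Each solve comes with at most $m$ evaluations of $F$, which can be done in parallel, and $O(m)$ vectors are stored. The lower bounds do not apply to methods that use adjoints or further factorizations. We do not claim that the constant $5$ is optimal.

We write $U(x,R)$ for the open ball with center $x$ and radius $R$, and we put $\|v\|_x=\|F'(x)v\|$.

Section 2 treats linear equations. Semilocal and local convergence are proved in Sections 3 and 4. Section 5 contains the lower bounds, and Section 6 the examples.

## 2 Linear equations

Fix $m\ge1$ and $q_1,\dots,q_m\in(0,1)$. Put $t_0=0$ and

$$\tau_k=\operatorname{artanh}q_k,\quad t_k=\tau_1+\dots+\tau_k,\quad \ell=t_m,\quad \rho=\tanh\ell,\quad \tau=\max_k\tau_k .$$

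For $0\le k\le m$ let

$$\gamma_k=\frac{\cosh\tau_1\cdots\cosh\tau_k}{\cosh t_k},\qquad \lambda_k=\rho\tanh t_k,$$

and let $\lambda_{-1}=0$, $\lambda_{m+1}=1$. Define

$$c_k(s)=\frac{\gamma_k(\lambda_{k+1}-\lambda_{k-1})\,s}{(1-\lambda_{k-1}s)(1-\lambda_ks)(1-\lambda_{k+1}s)}=\sum_{j\ge1}c_{k,j}s^j,\qquad 0\le k\le m. \tag{2.1}$$

With a sequence $d_0,d_1,\dots$ in $\mathbb X$ we associate

$$w_{k,n}=\sum_{j=1}^nc_{k,j}d_{n-j},\qquad w_{k,0}=0. \tag{2.2}$$

By (2.1), each sequence $\{w_{k,n}\}_n$ is computed by a recurrence of order at most three.

The hypotheses of this section, called the (L) conditions, are:

- $(L_0)$ $J_0,\dots,J_m\in\mathcal L(\mathbb X,\mathbb Y)$, and $J_0=A$ has a bounded inverse;
- $(L_1)$ there is $\kappa\in[0,1)$ such that $\|(J_k-J_{k-1})v\|\le\kappa q_k\|J_{k-1}v\|$ for all $v\in\mathbb X$ and $1\le k\le m$;
- $(L_2)$ either $\mathbb Y$ is a Hilbert space, or $\kappa\le1/5$ and all $q_k\le1/25$.

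By induction, all $J_k$ are invertible and $J_k=(I+K_k)J_{k-1}$ with $\|K_k\|\le\kappa q_k$.

In the proofs we complexify the spaces. A Hilbert space $\mathbb Y$ gets its usual complex inner product. Otherwise we use the norm $\|y+iy'\|=\max_\theta\|y\cos\theta-y'\sin\theta\|$. In both cases $\|K_k\|$ is unchanged. Put

$$P(s)=A+\sum_{k=0}^mc_k(s)J_k,\qquad M_0=\frac{420\,e^{2\tau}}{(1-\kappa)\rho},\qquad M=(1+\ell)(1+M_0).$$

The next lemma is the main estimate. In the Hilbert case it is a reverse Cauchy–Schwarz inequality for an indefinite form.

**Lemma 2.1** *Under the (L) conditions, for $|s|=1/\rho$ and every $v$,*

$$\sum_{k=0}^m|c_k(s)|\,\|J_kv\|\le M_0\|P(s)v\|. \tag{2.3}$$

**Proof.** *Step 1: an integral representation.* Let $z=\rho s$, so that $|z|=1$, and put

$$f(t)=z\cosh t-\sinh t,\qquad \nu(t)=|f(t)|^2=\cosh2t-(\operatorname{Re}z)\sinh2t>0 .$$

Then $f''=f$, $\overline f=-f'/z$ and $\overline{f'}=-f/z$. In particular $|f'|^2=\nu=-ff'/z$.

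Let $H_0,\dots,H_m$ be the piecewise linear hat functions on $[0,\rho]$ for the nodes $\zeta_k=\tanh t_k$. On $[0,\ell]$ define

$$\phi_k(t)=\gamma_k\cosh t\;H_k(\tanh t)\ge0,\qquad g(t)=\sum_{k=0}^m\phi_k(t)J_kv .$$

We claim that

$$c_k(s)=-\frac{z\,\phi_k(\ell)}{f(\ell)f'(\ell)^2}-2z\int_0^\ell\frac{\phi_k}{f'^3}\,dt. \tag{2.4}$$

Substitute $\zeta=\tanh t$ and use the Peano form of the second divided difference of $1/(1-z\zeta)$. With $\zeta_{-1}=0$ and $\zeta_{m+1}=\rho$, this gives

$$-2z\int_0^\ell\frac{\phi_k}{f'^3}\,dt=2z\gamma_k\int_0^\rho\frac{H_k(\zeta)\,d\zeta}{(1-z\zeta)^3}=\frac{\gamma_kz(\zeta_{k+1}-\zeta_{k-1})}{(1-z\zeta_{k-1})(1-z\zeta_k)(1-z\zeta_{k+1})}.$$

For $k<m$ this is $c_k(s)$, and $\phi_k(\ell)=0$. For $k=m$ the first term in (2.4) equals $\gamma_mz(1-\rho^2)/((\rho-z)(1-z\rho)^2)$, and (2.4) follows from

$$(1-\rho^2)(1-z\zeta_{m-1})+(\rho-\zeta_{m-1})(\rho-z)=(1-z\rho)(1-\rho\zeta_{m-1}).$$

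We have $g(0)=Av$, $f(0)=z$ and $f'(0)=-1$. Hence (2.4) and an integration by parts give

$$P(s)v=-z\int_0^\ell\frac{(g/f)'}{f'^2}\,dt=-\int_0^\ell\nu^{-2}\big(\overline f\,g-\overline{f'}\,g'\big)\,dt. \tag{2.5}$$

*Step 2: properties of $g$ and $\nu$.* On $[t_{k-1},t_k]$ the function $g$ is a combination of $\cosh t$ and $\sinh t$, and $g(t_k)=\cosh\tau_k\,(I+K_k)g(t_{k-1})$. Therefore

$$g(t_{k-1}+u)=g(t_{k-1})\cosh u+p\sinh u,\qquad 0\le u\le\tau_k,$$

where $p=K_kg(t_{k-1})/q_k$ satisfies $\|p\|\le\kappa\|g(t_{k-1})\|$. In the Hilbert case it follows that

$$\|g\|^2-\|g'\|^2=\|g(t_{k-1})\|^2-\|p\|^2\ge(1-\kappa^2)e^{-2\tau}\|g\|^2. \tag{2.6}$$

In the other case of $(L_2)$ we get

$$\|g'\|\le\frac{q_k+\kappa}{1-\kappa q_k}\|g\|\le\tfrac14\|g\|. \tag{2.7}$$

In both cases $\|g'\|\le\|g\|$.

Let $t_*$ minimize $\nu$ on $[0,\ell]$, and put

$$g_*=g(t_*),\qquad \nu_*=\nu(t_*),\qquad G=\|g_*\|\nu_*^{-3/2}.$$

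Since $\|g'\|\le\|g\|$ and $|\nu'|\le2\nu$,

$$e^{-|t-t_*|}\|g_*\|\le\|g(t)\|\le e^{|t-t_*|}\|g_*\|,\qquad \nu(t)\le e^{2|t-t_*|}\nu_*. \tag{2.8}$$

Also $\nu''=4\nu$, so $\nu$ is convex. If $\tilde t\in[0,\ell]$ and $t$ lies between $t_*$ and $\tilde t$, then $\nu'(t)(\tilde t-t)\ge0$, and consequently

$$\nu(\tilde t)\ge\nu(t)\cosh2(\tilde t-t). \tag{2.9}$$

We shall also use

$$\int_0^\ell e^{-6|t-t_*|}dt\ge\frac{1-e^{-3\ell}}6\ge\frac\rho6. \tag{2.10}$$

*Step 3: the left side of (2.3) is at most $10G$.* The function $\hat g=\sum_k\phi_k\|J_kv\|$ interpolates the values $\|g(t_k)\|$, which are at most $2\|g_*\|\cosh(t_k-t_*)$ by (2.8). This interpolation is monotone and reproduces $\cosh(t-t_*)$. Hence $\hat g(t)\le2\|g_*\|\cosh(t-t_*)$.

By (2.9), $\nu(t)\ge\nu_*\cosh^2(t-t_*)$, so that $\hat g\,\nu^{-3/2}\le2G\cosh^{-2}(t-t_*)$. Now (2.4) gives

$$\sum_k|c_k(s)|\|J_kv\|\le\hat g(\ell)\nu(\ell)^{-3/2}+2\int_0^\ell\hat g\,\nu^{-3/2}dt\le2G+8G .$$

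*Step 4: a lower bound in the Hilbert case.* Consider the form

$$\mathcal B(g)=\int_0^\ell\nu^{-2}\big(\|g\|^2-\|g'\|^2\big)dt .$$

Let $y=g_*/f(t_*)$ and $\tilde g=g-fy$, so that $\tilde g(t_*)=0$. Since $|f|=|f'|$, identity (2.5) yields

$$\mathcal B(\tilde g)=\mathcal B(g)+2\operatorname{Re}\langle P(s)v,y\rangle .$$

We show that $\mathcal B(\tilde g)\le0$. For $t\ge t_*$, (2.9) gives

$$Q(t):=\int_t^\ell\nu^{-2}\le\nu(t)^{-2}\int_0^\infty\frac{du}{\cosh^22u}=\tfrac12\nu(t)^{-2}.$$

Therefore

$$\int_{t_*}^\ell\nu^{-2}\|\tilde g\|^2=\int_{t_*}^\ell Q\,\big(\|\tilde g\|^2\big)'\le\int_{t_*}^\ell\nu^{-2}\|\tilde g\|\,\|\tilde g'\|\le\frac12\int_{t_*}^\ell\nu^{-2}\big(\|\tilde g\|^2+\|\tilde g'\|^2\big).$$

The same argument applies on $[0,t_*]$, and so $\mathcal B(\tilde g)\le0$.

Using (2.6), (2.8) and (2.10), we conclude that

$$2\|P(s)v\|\,\|g_*\|\nu_*^{-1/2}\ge\mathcal B(g)\ge(1-\kappa^2)e^{-2\tau}\|g_*\|^2\nu_*^{-2}\,\frac\rho6 .$$

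Thus $\|P(s)v\|\ge(1-\kappa)e^{-2\tau}\rho\,G/12$. Together with Step 3 this gives (2.3).

*Step 5: a lower bound in the Banach case.* Put

$$W=\int_0^\ell\nu^{-3/2}dt,\qquad W_1=\int_0^\ell\nu^{-3/2}e^{|t-t_*|/4}dt .$$

We have $2f=(z-1)e^t+(z+1)e^{-t}$, and the numbers $z-1$ and $z+1$ are perpendicular. So the values of $f$ lie in a sector of opening $\pi/2$, and

$$\Big|\int_0^\ell\nu^{-2}\overline f\,dt\Big|\ge W/\sqrt2 .$$

By (2.7),

$$\|g-g_*\|+\|g'\|\le\big(\tfrac54e^{|t-t_*|/4}-1\big)\|g_*\| .$$

Since $\int_0^\infty du/\cosh2u=\pi/4<4/5$, inequality (2.9) gives $\int_t^\ell\nu^{-3/2}\le\frac45\nu(t)^{-3/2}$ for $t\ge t_*$. The analogous bound holds for $t\le t_*$. Integrating by parts on each side of $t_*$, we obtain $W_1-W\le W_1/5$, that is, $W_1\le\frac54W$.

It follows from (2.5), (2.8) and (2.10) that

$$\|P(s)v\|\ge\Big(\frac1{\sqrt2}-\frac9{16}\Big)W\|g_*\|\ge\frac{W\|g_*\|}7\ge\frac{\rho\,G}{42}.$$

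Together with Step 3 this again gives (2.3). ∎

**Lemma 2.2** *Under the (L) conditions, $\Phi(s)=(1-s)P(s)$ is analytic and invertible for $|s|\le1/\rho$.*

**Proof.** The poles of $\Phi$ have modulus at least $\rho^{-2}$. Call a chain $J_0,\dots,J_m$ *stable* if its $\Phi$ is invertible on the closed disk $|s|\le1/\rho$.

On the boundary circle, (2.3) gives $\|Av\|\le(1+M_0)\|P(s)v\|$. For a stable chain, the maximum principle then shows that

$$\|A\Phi(s)^{-1}\|\le\frac{(1+M_0)\rho}{1-\rho}$$

on the whole disk. Now consider a continuous family of chains, indexed by $\theta\in[0,1]$, which satisfy (L) with the same $A$, $q_k$ and $\kappa$. By this uniform bound and the Banach lemma, if one member of the family is stable then all are.

Apply this first with $\mathbb X=\mathbb Y=\mathbb R$, $A=1$, $\kappa=\rho$ and $K_k=\theta q_k\tanh t_{k-1}$. For $\theta=1$, the addition formula for $\cosh$ gives $J_k=1/\gamma_k$. Since

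$$\frac{c_k(s)}{\gamma_k}=\frac1{(1-\lambda_ks)(1-\lambda_{k+1}s)}-\frac1{(1-\lambda_{k-1}s)(1-\lambda_ks)},$$

the sum telescopes and $\Phi(s)=1/(1-\rho^2s)$. This chain is stable, hence so is the one with $\theta=0$. In other words, $\varphi(s)=(1-s)(1+\sum_kc_k(s))$ has no zero in the disk.

Finally, take the given chain and replace $K_k$ by $\theta K_k$. For $\theta=0$ we have $\Phi=\varphi A$, which is invertible. So the chain with $\theta=1$ is stable. ∎

**Theorem 2.3** *Assume the (L) conditions. Let $b,y_0,y_1,\dots\in\mathbb Y$, and define $d_n$ by*

$$Ad_n=b-\sum_{k=0}^mJ_kw_{k,n}+y_n,\qquad n=0,1,2,\dots \tag{2.11}$$

*Then $E_n=\|J_mw_{m,n}-b\|+\sum_{k<m}\|J_kw_{k,n}\|$ satisfies*

$$E_n\le M\Big(\rho^n\|b\|+\sum_{j<n}\rho^{n-j}\|y_j\|\Big). \tag{2.12}$$

**Proof.** Give $\mathbb Y^{m+1}$ the sum norm and define

$$T(s)=\big((1-s)c_k(s)J_k\Phi(s)^{-1}\big)_{k=0}^m\in\mathcal L(\mathbb Y,\mathbb Y^{m+1}).$$

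By the two lemmas, $T$ is analytic for $|s|\le1/\rho$, and $\|T(s)\|\le M_0$ on the boundary circle. Moreover $T(0)=0$. Since only $c_m$ has a pole at $s=1$, we have $T(1)b=(0,\dots,0,b)$.

In terms of formal power series, (2.11) says that $P(s)\sum d_ns^n=b/(1-s)+\sum y_ns^n$. Therefore

$$\sum_n\big(J_0w_{0,n},\dots,J_{m-1}w_{m-1,n},\,J_mw_{m,n}-b\big)s^n=\frac{T(s)-T(1)}{1-s}\,b+T(s)\sum_ny_ns^n .$$

By Parseval's identity applied to $(1-\rho e^{i\theta})^{-1/2}$, the mean of $1/|1-s|$ over the circle $|s|=1/\rho$ is

$$\sum_{j\ge0}16^{-j}\binom{2j}j^2\rho^{2j+1}\le\sum_{j\ge0}\frac{\rho^{2j+1}}{2j+1}=\ell .$$

Cauchy's formula now bounds the $n$th Taylor coefficient of $(T(s)-T(1))/(1-s)$ by $(1+M_0)\ell\rho^n$, and that of $T$ by $M_0\rho^n$. This proves (2.12). ∎

Suppose that $\mathbb Y$ is a Hilbert space and $\|J_kJ_{k-1}^{-1}-I\|\le q_k$. Apply the theorem with $y_n=0$, with parameters $q_k/\kappa$, and with $\kappa$ close to $1$. This attains every factor larger than (1.5). Remark 5.2 shows that no smaller factor is possible.

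## 3 Semilocal convergence

The (C) conditions are:

- $(C_0)$ $F'(x)$ has a bounded inverse for each $x\in D$, and $A=F'(x_0)$ with $x_0\in D$;
- $(C_1)$ there is $\omega>0$ such that, for all $v\in\mathbb X$ and all $x,y\in D$ with $\omega\|y-x\|_x<1$,
$$\|(F'(y)-F'(x))v\|\le\frac{\omega\|y-x\|_x}{1-\omega\|y-x\|_x}\,\|v\|_x;$$
- $(C_2)$ there is a $C^1$ curve $\xi:[0,1]\to D$, the Newton path, with $\xi(0)=x_0$ and $F(\xi(t))=(1-t)F(x_0)$;
- $(C_3)$ the numbers $h,r>0$ satisfy $\omega\|F(x_0)\|\le h$, and $\xi(t)+v\in D$ whenever $\omega\|v\|_{\xi(t)}\le r$.

Condition $(C_1)$ is the affine contravariant Lipschitz condition of Deuflhard [6], weakened by a denominator as in the theory of self-concordance [14]. Condition $(C_3)$ only names two constants, since some $r>0$ exists by compactness. The path need not be known. The next proposition gives a familiar sufficient condition in terms of initial data.

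**Proposition 3.1** *Suppose that $\|F'(x)^{-1}\|\le a$ and $\|F'(x)-F'(y)\|\le L\|x-y\|$ on $D=U(x_0,R_0)$, where $L>0$ and $R_0>a\|F(x_0)\|>0$. Then the (C) conditions hold with $A=F'(x_0)$, $\omega=a^2L$, $h=\omega\|F(x_0)\|$ and any positive $r<\omega(R_0/a-\|F(x_0)\|)$.*

**Proof.** Condition $(C_1)$ follows from $\|v\|\le a\|v\|_x$. The equation $\xi'=-F'(\xi)^{-1}F(x_0)$ has a Lipschitz right side of norm at most $a\|F(x_0)\|$. Its solution from $x_0$ therefore exists on $[0,1]$ and stays within that distance of $x_0$. This gives $(C_2)$ and $(C_3)$. ∎

We now choose the parameters. If $\mathbb Y$ is a Hilbert space, take any $\ell>h$ and $\kappa=(h+\ell)/(2\ell)$. Otherwise take any $\ell>5h$ and $\kappa=1/5$. Since $\kappa\ell>h$, we can choose $m$ so large that $\delta=h/m$ and $q=\tanh(\ell/m)$ satisfy

$$\delta\le\min\{r,\tfrac1{100}\},\qquad q\le\tfrac1{25},\qquad \delta+16\delta^2\le\kappa q. \tag{3.1}$$

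We use the coefficients of Section 2 with $q_1=\dots=q_m=q$, so that $\rho=\tanh\ell$. Put

$$N=\Big\lceil\frac{\ln(2M/\delta)}{\ln(1/\rho)}\Big\rceil,\qquad \theta=\frac{1-\rho}{16M^3}.$$

Start from $u_0=x_0$. Given $u_0,\dots,u_i$, set $\bar u_k=u_{\min\{k,i\}}$ for $1\le k<m$, set $\bar u_m=u_i$, and let

$$b=\max\Big\{1-\frac{i+1}m,\,0\Big\}F(x_0)-F(u_i).$$

Compute a new sequence $d_0,\dots,d_{N-1}$ and the next point from

$$Ad_n=b-Aw_{0,n}-\sum_{k=1}^m\frac{F(\bar u_k+\theta w_{k,n})-F(\bar u_k)}\theta,\qquad u_{i+1}=u_i+w_{m,N}. \tag{3.2}$$

**Theorem 3.2** *Assume the (C) conditions and choose the parameters as above. Then method (3.2) is well defined, evaluates $F$ only in $D$, and converges to the solution $x^*=\xi(1)$ of (1.1). Each step takes $N$ solves, and*

$$\omega\|u_{m+j}-x^*\|_{x^*}\le\delta(3\delta)^{j+1},\qquad j=0,1,2,\dots \tag{3.3}$$

**Proof.** After multiplying the norm of $\mathbb Y$ by $\omega$, we may assume that $\omega=1$. For $x,y\in D$ with $\sigma=\|y-x\|_x\le1/4$, condition $(C_1)$ gives

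$$\|(F'(y)-F'(x))v\|\le(\sigma+2\sigma^2)\|v\|_x,\qquad \frac{\|v\|_x}{1+2\sigma}\le\|v\|_y\le(1+2\sigma)\|v\|_x, \tag{3.4}$$

$$\|F(y)-F(x)-F'(x)(y-x)\|\le\sigma^2. \tag{3.5}$$

Put $\xi_i=\xi(\min\{i/m,1\})$ and $\Omega_i=\{u:\|u-\xi_i\|_{\xi_i}\le3\delta^2\}\subseteq D$. By (3.4) and $\delta\le r$,

$$u\in\Omega_i,\quad \|v\|_u\le\delta/2\quad\Longrightarrow\quad u+v\in D. \tag{3.6}$$

We have $\|\xi'(t)\|_{\xi(t)}\le h$. As long as $\|\xi(t)-\xi_i\|_{\xi_i}\le2\delta$, it follows that $\|\xi'(t)\|_{\xi_i}\le(1+4\delta)h$. Since $\delta+4\delta^2<2\delta$, integration gives $\|\xi_{i+1}-\xi_i\|_{\xi_i}\le\delta+4\delta^2$. Hence, for $u\in\Omega_i$ and $u'\in\Omega_{i+1}$,

$$\|u'-u\|_u\le(1+6\delta^2)\big(3\delta^2+\delta+4\delta^2+3\delta^2(1+4\delta)\big)\le\delta+11\delta^2, \tag{3.7}$$

$$\|(F'(u')-F'(u))v\|\le(\delta+14\delta^2)\|v\|_u\le\kappa q\|v\|_u. \tag{3.8}$$

We prove by induction that $u_i\in\Omega_i$. This is clear for $i=0$. Suppose it holds up to the index $i$. By (3.8), the operators $J_0=A$ and $J_k=F'(\bar u_k)$ satisfy the (L) conditions. For $i>m$ this uses $\Omega_i=\Omega_m$.

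By (3.7), $\sigma_i=\|\xi_{i+1}-u_i\|_{u_i}\le1.11\,\delta$. Since $b=F(\xi_{i+1})-F(u_i)$, estimate (3.5) gives

$$\|b-J_m(\xi_{i+1}-u_i)\|\le\sigma_i^2,\qquad \|b\|\le\sigma_i+\sigma_i^2\le2\delta. \tag{3.9}$$

The inner iteration has the form (2.11), with $y_n$ the error of the difference quotients. We claim that

$$E_n\le(M\rho^n+\delta/2)\|b\|,\qquad 0\le n\le N. \tag{3.10}$$

Assume this for all $j<n$. For such $j$,

$$\sum_k\|J_kw_{k,j}\|\le E_j+\|b\|\le2M\|b\|\le4M\delta .$$

Since $4M\theta\le1/2$, the evaluation points lie in $D$ by (3.6). By (3.5),

$$\|y_j\|\le\theta(2M\|b\|)^2\le8\theta M^2\delta\|b\| .$$

Then (2.12) gives $E_n\le M\rho^n\|b\|+8\theta M^3\delta\|b\|/(1-\rho)$, which is (3.10).

In particular $\|J_mw_{m,N}-b\|\le\delta\|b\|$. Combining this with (3.9) and (3.4), we get

$$\|u_{i+1}-\xi_{i+1}\|_{\xi_{i+1}}\le(1+2\sigma_i)(\delta\|b\|+\sigma_i^2)\le2.2\,\delta\sigma_i\le3\delta^2. \tag{3.11}$$

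This completes the induction.

For $i\ge m$ we have $\xi_{i+1}=x^*$ and $\sigma_i\le(1+6\delta^2)\|u_i-x^*\|_{x^*}$. So (3.11) gives $\|u_{i+1}-x^*\|_{x^*}\le3\delta\|u_i-x^*\|_{x^*}$, and (3.3) follows. ∎

**Remark 3.3** The equality $A=F'(x_0)$ was used only for the first link in $(L_1)$. By the margin between (3.1) and (3.8), any invertible $A$ with $\|(F'(x_0)-A)v\|\le\delta^2\|Av\|$ will do. In particular $A$ may be a sufficiently accurate divided difference, and then no derivative is evaluated at all.

## 4 Local convergence

We return to the stationary method (1.4), with arbitrary $q_1,\dots,q_m$. The (H) conditions are:

- $(H_0)$ $u_1,\dots,u_{m-1},x^*\in D$ and $F(x^*)=0$;
- $(H_1)$ the operators $J_0=A$, $J_k=F'(u_k)$ for $1\le k<m$, and $J_m=F'(x^*)$ satisfy the (L) conditions;
- $(H_2)$ there are $\omega,r_0>0$ such that, for $u\in\{u_1,\dots,u_{m-1},x^*\}$ and $\omega\|v\|_u\le r_0$, we have $u+v\in D$ and
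$$\|F(u+v)-F(u)-F'(u)v\|\le\omega\|v\|_u^2 .$$

Center-Lipschitz conditions at these $m$ points are enough for $(H_2)$. The distance from $A$ to $F'(x^*)$ need not be small.

**Theorem 4.1** *Assume the (H) conditions, and let*

$$\omega\|x_0-x^*\|_{x^*}\le R:=\min\Big\{\frac{r_0}{2M},\,\frac{1-\rho}{4M^2}\Big\}.$$

*Then method (1.4) is well defined, and*

$$\|x_n-x^*\|_{x^*}\le2M\rho^n\|x_0-x^*\|_{x^*},\qquad n=0,1,2,\dots \tag{4.1}$$

**Proof.** Let $b=J_m(x^*-x_0)$, so that $J_mw_{m,n}-b=J_m(x_n-x^*)$. It suffices to show that $E_n\le2M\rho^n\|b\|$.

Assume this for all $j<n$. Then $\omega E_j\le r_0$. By $(H_2)$, step $j$ of (1.4) is well defined and has the form (2.11) with $\|y_j\|\le\omega E_j^2$. Consequently

$$\sum_{j<n}\rho^{n-j}\|y_j\|\le\frac{4\omega M^2\|b\|}{1-\rho}\,\rho^n\|b\|\le\rho^n\|b\| ,$$

and (2.12) completes the induction. ∎

Method (3.2) produces both the points $u_k$ and a starting point for (1.4). This gives our main convergence result.

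**Theorem 4.2** *Assume the (C) conditions. Let $\tanh h<\rho<1$ if $\mathbb Y$ is a Hilbert space, and $\tanh5h<\rho<1$ otherwise. Choose the parameters of Section 3 with $\ell=\operatorname{artanh}\rho$ and the least admissible $m$. Put $r_0=\delta/2$, and let $j\ge0$ be least with $(3\delta)^{j+1}\le R$.*

*Perform $m+j$ steps of (3.2), and then run (1.4) from $u_{m+j}$ with the points $u_1,\dots,u_{m-1}$. The approximation $\tilde x_n$ obtained after a total of $n\ge n_0=(m+j)N$ solves satisfies*

$$\omega\max\big\{\|\tilde x_n-x^*\|_{x^*},\,\|F(\tilde x_n)\|\big\}\le h\,\rho^{\,n-n_0}. \tag{4.2}$$

*The method and the number $n_0$ depend only on $h$, $r$ and $\rho$.*

**Proof.** We have $u_k\in\Omega_k$ and $x^*\in\Omega_m$. So $(H_1)$ follows from (3.8), and $(H_2)$ from (3.5) and (3.6). By (3.3), $\omega\|u_{m+j}-x^*\|_{x^*}\le\delta R$. Theorem 4.1 then gives

$$\omega\|\tilde x_n-x^*\|_{x^*}\le2MR\,\delta\rho^{n-n_0}\le\tfrac12\delta^2\rho^{n-n_0}.$$

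By (3.5), $\omega\|F(\tilde x_n)\|$ is at most twice this bound. Since $\delta^2\le h$, we obtain (4.2). ∎

**Remark 4.3** Let $\mathbb Y$ be a Hilbert space, $h\ge1$ and $\ell=h+1$. Then $m=\lceil\max\{100h^2,h/r\}\rceil$ satisfies (3.1). For fixed $r$ we have $M=O(h^2)$ and $j=O(h)$, and in all cases $1/\ln(1/\rho)\le e^{2\ell}/2$. The bound (4.2) therefore falls below $h\varepsilon$ after

$$O\big(e^{2h}\,(h^2\ln2h+\ln(1/\varepsilon))\big)$$

solves.

## 5 Optimality

We consider two classes of methods. The method of Theorem 4.2 belongs to both.

A *span method* starts from $V_0=\{0\}$. At stage $n$ it selects a right-hand side $y$ from the closed linear span of

$$\{F(x),\ F'(x)v,\ Av:\ x\in D\cap(x_0+V_n),\ v\in V_n\},$$

and sets $V_{n+1}=V_n+\mathbb R\,A^{-1}y$. Its approximation after $n$ solves is any $\tilde x_n\in x_0+V_n$. All choices may depend on $F$ in an arbitrary way.

This class contains (1.2), as well as Broyden's method, Anderson acceleration and Newton–GMRES when these are initialized or preconditioned with $A$. For $A=I$ and $[x,y;F]=\int_0^1F'(x+t(y-x))\,dt$, it also contains (1.3), with two stages per step.

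A *Jacobian-free method* is any deterministic rule that works in rounds. In each round it names finitely many pairs $(x,v)\in D\times\mathbb X$, depending on earlier answers, and receives $F(x)$ and $F'(x)v$. After $n$ rounds it returns any $\tilde x_n\in\mathbb X$. It knows $D$, $x_0$, $A$ and the constants in the (C) conditions. No span restriction is imposed.

**Theorem 5.1** *Let $\mathbb H$ be an infinite-dimensional real Hilbert space, let $\mathbb X=\mathbb Y=\mathbb R\oplus\mathbb H$, and let $0<\mu<h$.*

*(a) There are $D$, $\omega$, $r$ and $\eta>0$ with the following property. For every span method and every Jacobian-free method, some $C^\infty$ operator $F$ satisfies the (C) conditions with $x_0=0$ and $A=I$, has a unique zero $x^*$, and gives*

$$\|\tilde x_n-x^*\|\ge\eta\,(\tanh\mu)^n,\qquad n=0,1,2,\dots$$

*(b) With $\tanh(\mu/2)$ in place of $\tanh\mu$, the same holds for operators that also satisfy $\|F'(x)\|\le a$, $\|F'(x)^{-1}\|\le a$ and $\|F'(x)-F'(y)\|\le L\|x-y\|$ on $D$, where $a\le2$ and $a^2L\|F(x_0)\|\le h$.*

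The proof uses a shift operator and the resisting oracle technique of [13].

**Proof.** *Step 1: two paths of operators.* Let $(e_j)_{j\in\mathbb Z}$ be an orthonormal family in $\mathbb H$, and let $Sw=\sum_j\langle w,e_j\rangle e_{j+1}$. The operator $S$ is normal, and its spectrum lies in the union of the unit circle and $\{0\}$.

In case (a) put

$$J(t)=\cosh t\;I-\sinh t\;S,\qquad \varrho=\tanh\mu,\qquad b=e_1 .$$

Then $\|J(t)w\|^2-\|J'(t)w\|^2=\|w\|^2-\|Sw\|^2\ge0$.

In case (b) put $\zeta=\tanh(t/2)$ and

$$J(t)=(I-\zeta S^*)^{-1}(I-\zeta S),\qquad \varrho=\tanh(\mu/2),\qquad b=\sqrt{1-\varrho^2}\sum_{j\ge0}\varrho^je_{1-j}.$$

Here $J(t)$ is the function $z\mapsto e^{2i\arg(1-\zeta z)}$ of $S$, so it is orthogonal. The map $z\mapsto z/(1-\zeta z)$ sends the unit circle to a circle with real center and radius $1/(1-\zeta^2)$. Hence

$$\|J'(t)\|\le2\zeta'\max_{|z|=1}\Big|\operatorname{Im}\frac z{1-\zeta z}\Big|=1 .$$

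In both cases $J(0)=I$, $\|b\|=1$, and

$$\|J'(t)w\|\le\|J(t)w\|,\qquad J(\mu)^{-1}b=\sqrt{1-\varrho^2}\sum_{j\ge0}\varrho^je_{j+1}. \tag{5.1}$$

On $[-1,\mu+1]$ the operators $J$, $J^{-1}$, $J'$ and $J''$ have bounds that depend only on $\mu$.

*Step 2: the equation.* Define

$$F(t,w)=\big(t-\mu,\ J(t)w-\eta b\big),\qquad D=(-1,\mu+1)\times U(0,\beta).$$

The derivative $F'(t,w)$ is block triangular and invertible, and $F'(0)=I$. For $v_i=(p_i,w_i)$,

$$F''(t,w)(v_1,v_2)=\big(0,\ J'(t)(p_1w_2+p_2w_1)+p_1p_2J''(t)w\big).$$

At $x=(t,0)$, by (5.1) and the Cauchy–Schwarz inequality, the norm of this vector is at most

$$|p_1|\,\|J(t)w_2\|+|p_2|\,\|J(t)w_1\|\le\|v_1\|_x\|v_2\|_x .$$

Passing from $(t,0)$ to $(t,w)\in D$ changes $F'$, $F'^{-1}$ and $F''$ by $O(\beta)$. Fix $\omega\in(1,h/\mu)$, and take $\beta$ so small that

$$\|F''(x)(v_1,v_2)\|\le\omega\|v_1\|_x\|v_2\|_x\qquad\text{on }D. \tag{5.2}$$

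In case (b) the operator $F'(t,0)$ is orthogonal, so we can also arrange that $a\le2$ and $a^2L\le\omega$.

Inequality (5.2) implies $(C_1)$. Indeed, let $x_s=x+s(y-x)$ and $\sigma=\omega\|y-x\|_x<1$. The function $p(s)=\omega\|y-x\|_{x_s}$ satisfies $p'\le p^2$, so $p(s)\le\sigma/(1-s\sigma)$. Gronwall's inequality then gives $\|v\|_{x_s}\le\|v\|_x/(1-s\sigma)$. Therefore

$$\|(F'(y)-F'(x))v\|\le\int_0^1\frac{\sigma\,\|v\|_x}{(1-s\sigma)^2}\,ds=\frac\sigma{1-\sigma}\|v\|_x .$$

The Newton path is $\xi(s)=(s\mu,\ s\eta J(s\mu)^{-1}b)$. Take $\eta$ so small that its second component has norm at most $\beta/2$ and that $\omega\sqrt{\mu^2+\eta^2}\le h$. Then $(C_2)$ and $(C_3)$ hold. The constants $\beta$, $\eta$ and $r$ can be chosen independently of the family $(e_j)$. The only zero of $F$ is $x^*=(\mu,\eta J(\mu)^{-1}b)$.

*Step 3: one new direction at a time.* For $n\ge0$, let $Z_n$ be the closed subspace of vectors whose second component is orthogonal to all $e_j$ with $j>n$. By (5.1),

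$$\operatorname{dist}(x^*,Z_n)=\eta\varrho^n .$$

The operator $S$ raises the largest index present by at most one, and $S^*$ does not raise it. Thus, for $x\in D\cap Z_n$ and $v\in Z_n$, the vectors $F(x)$ and $F'(x)v$ lie in $Z_{n+1}$. Moreover they are determined by $x$, $v$ and the $e_j$ with $j\le n+1$.

For a span method, induction gives $V_n\subseteq Z_n$, and the assertion follows.

For a Jacobian-free method, first fix the $e_j$ with $j\le0$, leaving an infinite-dimensional orthogonal complement. After $n\ge0$ rounds the method returns $\tilde x_n$ and names its next queries. Choose a unit vector $e_{n+1}$ orthogonal to the earlier $e_j$ and to the second components of all vectors named or returned so far. The next answers are then determined, whatever the later choices are. For the resulting operator $F$ we have $\tilde x_n\in Z_n$ for every $n$. ∎

Theorems 4.2 and 5.1(a) identify $\tanh h$ as the optimal factor under the (C) conditions in Hilbert spaces. Every larger factor is attained for every $r$, and every smaller factor is impossible for some $r$.

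Part (b) shows that the exponential dependence on $h$ persists for well conditioned Jacobians. If $\omega$ is replaced by the cruder constant $a^2L$, on a convex domain containing the Newton path, our results place the optimal factor between $\tanh(h/2)$ and $\tanh h$.

**Remark 5.2** Given $q_1,\dots,q_m$, take $J(t)$ from case (a) and put $J_k=J(t_k)/(\cosh\tau_1\cdots\cosh\tau_k)$. Since

$$J(t_k)=\cosh\tau_k\,\big(J(t_{k-1})+q_kJ'(t_{k-1})\big),$$

inequality (5.1) gives $\|J_kJ_{k-1}^{-1}-I\|\le q_k$. Step 3 shows that, after $n$ rounds of products with the $J_k$, the error in solving $J_mw=e_1$ is at least a constant times $(\tanh\ell)^n$. Hence the law (1.5) is sharp for every choice of the $q_k$.

## 6 Numerical Examples

All values in this section are obtained from closed formulas.

**Example 1** For $m=1$, method (1.4) reduces to $x_{n+1}=x_n-A^{-1}F(x_n)$. For $m=2$, put

$$\rho=\frac{q_1+q_2}{1+q_1q_2},\qquad \alpha=\frac{1-q_1^2}{(1+q_1q_2)^2}.$$

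Eliminating $d_n$ by means of (2.1), and setting $x_{-1}=x_0$, we obtain

$$x_{n+1}=x_n-\alpha A^{-1}\Big(F(x_n)+\big([u_1,u_1+p_n;F]-A\big)p_n\Big),\qquad p_n=\frac{\rho^2}\alpha(x_n-x_{n-1}). \tag{6.1}$$

This has nearly the form of (1.3). A step costs one solve and two values of $F$.

**Example 2** Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and let

$$F(t,w)=(t-\pi/2,\ e^{it}w),\qquad A=F'(0,0)=I,\qquad x^*=(\pi/2,0).$$

Start (1.3), with the integral divided difference, from two points of the plane $t=\pi/2$ with $w_0\ne0$. The iterates stay in this plane, and

$$w_{n+1}=(1-i)(1-i\alpha_n)w_n .$$

Thus $|w_{n+1}|\ge\sqrt2\,|w_n|$. The Damped Secant method diverges for every real sequence $\alpha_n$, however close to $x^*$ the two points are.

Now take $u_1=(\pi/4,0)$. Both links have $\|K_k\|=2\sin(\pi/8)=0.765\ldots$, so the (H) conditions hold with $q_1=q_2=0.8$. Then $\rho=40/41$ and $\alpha=225/1681$. By Theorem 4.1, method (6.1) converges locally with the same matrix $A$.

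The linearized iteration for $w$ has the characteristic equation

$$(z-1)\big(z+\rho^2(e^{i\pi/4}-1)\big)+i\alpha z=0 .$$

Its roots have moduli approximately $0.897$ and $0.812$. The factor for $t$ is $1-\alpha\approx0.866$. All three numbers lie below $\rho\approx0.976$, as the theorem requires.

**Example 3** This example shows that the auxiliary points cannot be dispensed with. Let $S$ be the bilateral shift on the real space $\ell^2(\mathbb Z)$. Write $S=e^{\pi\Theta}$, where $\Theta$ is real, skew-adjoint and of norm one. Let

$$F(t,w)=(t-\pi,\ e^{t\Theta}w),\qquad A=F'(0,0)=I,\qquad x^*=(\pi,0).$$

A span method started at $x_0=(\pi,\eta e_0)$ has $V_n\subseteq\{0\}\times\operatorname{span}\{e_1,\dots,e_n\}$. Its error never falls below the initial error $\eta$, however small $\eta>0$ is. This applies to (1.3), to Broyden's method, to Anderson acceleration and to Newton–GMRES.

With the points $u_k=(k\pi/m,0)$ we have $\|K_k\|=2\sin(\pi/(2m))$, and $m\operatorname{artanh}(2\sin(\pi/(2m)))\to\pi$ as $m\to\infty$. By Theorem 4.1, for any prescribed factor larger than $\tanh\pi=0.9962\ldots$, method (1.4) with large $m$ converges from $x_0$ with that factor, provided that $\eta$ is small.

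## References

[1] I.K. Argyros, A. Cordero, Á.A. Magreñán and J.R. Torregrosa, On the convergence of a damped-secant method with modified right-hand side vector, Appl. Math. Comput. 252 (2015), pp. 315–323.

[2] O. Axelsson and P.S. Vassilevski, Algebraic multilevel preconditioning methods. I, Numer. Math. 56 (1989), pp. 157–177.

[3] B. Cochelin, A path-following technique via an asymptotic-numerical method, Comput. & Structures 53 (1994), pp. 1181–1192.

[4] M. Dereziński, E.N. Epperly and R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[5] M. Dereziński and A. Sidford, Approaching optimality for solving dense linear systems with low-rank structure, arXiv:2507.11724, 2025.

[6] P. Deuflhard, Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms, Springer, Berlin, 2004.

[7] Yu.L. Gaponenko, The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator, Zh. Vychisl. Mat. Mat. Fiz. 26 (1986), pp. 1123–1131.

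[8] D. Gilbarg and N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, Berlin, 1983.

[9] U. Jang and E.K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947, 2026.

[10] L.V. Kantorovich and G.P. Akilov, Functional Analysis, Pergamon Press, Oxford, 1982.

[11] N. Krejić and Z. Lužanin, Newton-like method with modification of the right-hand-side vector, Math. Comp. 71 (2002), pp. 237–250.

[12] N.M. Nachtigal, S.C. Reddy and L.N. Trefethen, How fast are nonsymmetric matrix iterations?, SIAM J. Matrix Anal. Appl. 13 (1992), pp. 778–795.

[13] A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[14] Yu. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, 1994.

[15] O. Nevanlinna, Convergence of Iterations for Linear Equations, Birkhäuser, Basel, 1993.

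[16] W. Niethammer and R.S. Varga, The analysis of $k$-step iterative methods for linear systems from summability theory, Numer. Math. 41 (1983), pp. 177–206.
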